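\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Treatment Effects for Count Data under Unmeasured Confounding: Identification and Debiased Machine Learning in a Poisson Frailty Model without Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
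We study a binary treatment and a count outcome that both depend on an unobserved frailty. The log Poisson rate is $\theta_0(X)A+g_0(X)+\sigma_0(X)V$, where the standardized frailty $V$ is independent of the covariates $X$. The three functions and the law of $V$ are unknown. No model is imposed on how treatment and follow-up time depend on $(X,V)$, and no covariate is excluded from the outcome model.

We prove that the whole effect function $\theta_0(\cdot)$ is identified if the observed propensity score is nonconstant and the characteristic function of $V$ has no real zero. Gamma and lognormal frailties qualify. The regularity conditions are a tail bound on $V$, continuity of $\theta_0$ and $\sigma_0$ on a path-connected support, propensity scores in $(0,1)$, and a density for $V$ if $\sigma_0$ may vary. Without the condition on zeros, at most two effect functions fit the data whenever the propensity score has infinite support. The bound of two is attained.

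For constant $\sigma_0$, we construct a debiased machine learning estimator of the average log rate ratio. It is asymptotically normal at rate root-$n$ under point identification, boundedness and compactness conditions, $o_p(n^{-1/4})$ regression errors, and a rank condition that covers logistic selection on a continuous frailty. In the two main cases where the rank condition fails, the local minimax error is at least of order $n^{-1/4}$.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
\citet{zhou26} developed debiased machine learning (DML) for the Poisson model with log mean $\theta_0A+g_0(X)$, in order to compare AIDS-defining event counts between two antiretroviral regimens. They named three limitations: loss to follow-up, overdispersion, and a constant treatment effect. A causal reading of their estimate also requires all confounders to be measured.

Several of these difficulties can have one source. Patients with the same recorded covariates differ in frailty. Frail patients have more events, which overdisperses the counts. They may also leave the cohort earlier and receive different treatment. In the last case, no learner of the covariate effects removes the bias.

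The usual remedy is an instrument, but a credible one is often unavailable. In the data of \citet{zhou26}, calendar time strongly predicts the regimen, yet it may also affect event rates directly. We show that such a covariate can still identify the effect. It may change the baseline rate, the spread of the frailty, and the treatment effect itself. Only the \emph{shape} of the log-frailty distribution must stay the same, and that shape need not be known.

\subsection{Literature review}
\citet{heckman78} introduced regression with an endogenous binary treatment, and \citet{terza98} gave the Poisson version. These models combine linear indices, a threshold equation for treatment, and jointly normal errors independent of the covariates. Without an excluded variable, their identification is commonly attributed to these functional forms. \citet{mullahy97} avoids normality by using an instrument. \citet{gao23} avoid exclusion by keeping the outcome equation linear. \citet{wang01} allow follow-up to depend on a frailty in recurrent event data.

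The closest work identifies effects through second moments. \citet{lewbel12} and \citet{tchetgen21} restrict how the covariance of the treatment and outcome errors varies with a covariate. \citet{klein10} keep their correlation constant, and \citet{liu23} keep a confounding odds ratio constant. These methods restrict the confounding mechanism, and they require an effect that does not vary with the identifying covariate. \citet{qin23} identify a confounded effect up to two values by borrowing the variance of the untreated outcome from an external population. Our assumptions and theirs are not nested. We restrict a whole distribution, but leave its location and scale, the confounding mechanism, and the effect function free.

Other routes need other information. \citet{abbring03} obtain identification without exclusion in frailty models from the timing of treatment. \citet{cai25} characterize identification of average effects given classes of outcome laws and selection mechanisms. \citet{jun26} study bounds under a discrete confounder.

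Our estimator uses established ideas: minimum distance from independence \citep{brown02}, projection of conditional moment restrictions \citep{chamberlain92,ai03}, and cross-fitting \citep{chernozhukov18}.

\subsection{Our contribution}
Under the assumptions stated in Section~\ref{sec:theory}, we
(1) characterize the identified set for the heterogeneous effect function and give conditions under which it is a single function (Theorem~\ref{thm:id});
(2) for a constant frailty scale and under a rank condition, estimate that function at the rate of ordinary regression and its average at rate root-$n$ (Theorem~\ref{thm:dml});
and (3) show that the rank condition cannot simply be dropped (Theorem~\ref{thm:lower}).

To our knowledge, the first result is new even for continuous outcomes, to which it also applies. It shows that normality, linearity, homoskedasticity, a constant effect, and the treatment equation are all unnecessary for identification in the models of Heckman and Terza with a common outcome error.

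\section{Model setup and estimating equations}

\subsection{Poisson frailty model}
We observe $n$ independent copies of $W=(Y,A,T,X)$. Here $Y$ is a count, $A\in\{0,1\}$ is the treatment, $T>0$ is the follow-up time, and $X$ has support $\cX\subseteq\RR^d$. For an unobserved real variable $V$, assume
\begin{equation}\label{eq:model}
\begin{gathered}
Y\mid(A,T,X,V)\sim\mathrm{Poisson}(T\Lambda),\\
\log\Lambda=\theta_0(X)A+g_0(X)+\sigma_0(X)V,\qquad V\indep X .
\end{gathered}
\end{equation}
The law of $(A,T)$ given $(X,V)$ is unspecified. We write
\[
p_0(x)=\PP(A=1\mid X=x),\qquad s_0(x,v)=\PP(A=1\mid X=x,V=v)
\]
for the observed propensity score and the unobserved selection function.

We consider two versions of \eqref{eq:model}. In the \emph{common-scale model}, $\sigma_0\equiv1$ and $V$ need not have a density. In the \emph{free-scale model}, $\sigma_0$ is unknown and $V$ has a Lebesgue density. A \emph{specification} consists of the three functions and the law of $(A,T,X,V)$.

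The model of \citet{zhou26} is the case $V=0$, $T=1$ and constant $\theta_0$. Negative binomial regression is the common-scale case in which $e^V$ is gamma distributed and independent of $(A,T,X)$. Model~\eqref{eq:model} keeps only the independence from $X$.

If $(X,V)$ accounts for all confounding, $e^{\theta_0(x)}$ is the causal rate ratio at $X=x$. \textbf{The parameters of interest} are the function $\theta_0(\cdot)$ and its average $\tau_0=\EE[\theta_0(X)]$.

\subsection{The Neyman orthogonal score function}\label{sec:score}
For estimation we use the common-scale model with $T\ge1$. Let $b_0(x)=(g_0(x),\theta_0(x))$ take values in $[-B,B]^2$ and put $\kappa=e^{-2B}$. Let $\cH$ be the real $L_2$ space of the uniform distribution on $[0,\kappa]$. For $b=(g,\theta)\in[-B,B]^2$, define $\rho(W;b)\in\cH$ by
\[
\rho(W;b)(z)=\bigl(1-ze^{-g-\theta A}/T\bigr)^{Y}.
\]
This is the probability that no event remains when each is kept with probability $ze^{-g-\theta A}/T$. Let $M(x,b)=\EE[\rho(W;b)\mid X=x]$. The Poisson generating function gives
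\begin{equation}\label{eq:M}
M(x,b)(z)=\EE\bigl[\exp\{-z\Lambda e^{-g-\theta A}\}\mid X=x\bigr].
\end{equation}
At the true value, this does not depend on $x$:
\begin{equation}\label{eq:moment}
M(x,b_0(x))=\mu_0,\qquad \mu_0(z)=\EE\exp(-ze^V).
\end{equation}

Let $D(x,b)=\partial_bM(x,b)$, a linear map from $\RR^2$ to $\cH$, and let $D_0(x)=D(x,b_0(x))$. Let $\Pi(x)$ be the orthogonal projection onto the range of $D_0(x)$. With $e_2=(0,1)^\top$, set
\begin{equation}\label{eq:w}
\begin{gathered}
u(x)=D_0(x)\{D_0(x)^*D_0(x)\}^{-1}e_2,\qquad J=I-\EE[\Pi(X)],\\
w_0(x)=u(x)-\{I-\Pi(x)\}(J+\one\otimes\one)^{-1}\EE[u(X)].
\end{gathered}
\end{equation}
Here $\one\in\cH$ is the constant function and $(\one\otimes\one)f=\langle\one,f\rangle\one$. Our score, with nuisance $\eta=(b(\cdot),\mu,w(\cdot))$, is
\begin{equation}\label{eq:score}
\psi(W;\tau,\eta)=\theta(X)-\bigl\langle w(X),\rho(W;b(X))-\mu\bigr\rangle-\tau .
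\end{equation}
Proposition~\ref{prop:orth} gives conditions under which the inverses exist and the score is orthogonal at $\eta_0=(b_0,\mu_0,w_0)$.

\section{Estimation procedure}

\subsection{Nuisance parameter estimation}
The learners estimate four regressions of bounded observable quantities. For $a,k\in\{0,1\}$ and $q\in[0,1]$, let
\[
m_{a,k}(x,q)=\EE\Bigl[1\{A=a\}\tbinom{Y}{k}(q/T)^k(1-q/T)^{Y-k}\,\Big|\,X=x\Bigr].
\]
This is the probability of treatment $a$ and thinned count $k$, so it can be fitted by a neural network or another classifier with inputs $(x,q)$. We have
\begin{equation}\label{eq:plug}
M(x,b)(z)=\sum_{a}m_{a,0}(x,ze^{-g-\theta a}),\qquad
\{D(x,b)(h,t)\}(z)=\sum_a(h+ta)\,m_{a,1}(x,ze^{-g-\theta a}).
\end{equation}

Let $\cB$ be a known class of candidate functions $b(\cdot)$. Divide the data into a fixed number $K\ge2$ of folds of nearly equal size. For each fold, split the remaining data into two halves and proceed as follows.
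\begin{enumerate}
\item Fit $\hat m_{a,k}$ on the first half, and obtain $\hat M$ and $\hat D$ from \eqref{eq:plug}.
\item Let $(\hat b,\hat\mu)$, with $\hat b=(\hat g,\hat\theta)$, be a measurable choice that comes within $1/n$ of the infimum of
\[
\Bigl\{\int_{\cX}\|\hat M(x,b(x))-\mu\|^2\,dx\Bigr\}^{1/2}\qquad\text{over }b\in\cB,\ \mu\in\cH .
\]
\item Compute $\hat w$ from \eqref{eq:w}, replacing $D_0(x)$ by $\hat D(x,\hat b(x))$ and expectations by averages over the second half. Set $\hat w=0$ if an inverse does not exist.
\end{enumerate}

\subsection{Estimating equation and Wald confidence intervals}
Let $\hat\eta_i$ be the nuisance estimate for the fold containing observation $i$. The score is linear in $\tau$, so the estimator and its variance estimate are explicit:
\[
\hat\tau=\frac1n\sum_{i=1}^n\psi(W_i;0,\hat\eta_i),\qquad
\hat\Omega=\frac1n\sum_{i=1}^n\psi^2(W_i;\hat\tau,\hat\eta_i).
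\]
The Wald interval is $\hat\tau\pm z_{1-\alpha/2}(\hat\Omega/n)^{1/2}$.

\section{Theory}\label{sec:theory}
Write $\varphi(\omega)=\EE e^{2\pi i\omega V}$ for the characteristic function of $V$, and $\|\cdot\|_{P,2}$ for the $L_2$ norm under the law of $X$. Constants $c,C>0$ may depend on the true specification and on $\cB$, but not on $n$.

\begin{assumption}[Regularity conditions]\label{ass:reg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\EE|V|<\infty$, and $\EE e^{cV}<\infty$ for some $c>0$.
\item $\cX$ is path-connected, $\theta_0$ and $\sigma_0$ are continuous on $\cX$, and $\sigma_0>0$.
\item $0<p_0(X)<1$ almost surely.
\end{enumerate}
\end{assumption}

The functions $g_0$ and $s_0$ need only be measurable. Treatment may even be a deterministic function of $(X,V)$.

Fix either version of the model. The \emph{identified set} $\Theta_I$ consists of the effect functions of all specifications in that version that satisfy Assumption~\ref{ass:reg} and generate the true law of $W$. Our main result describes this set.

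\begin{theorem}[Identification without instruments]\label{thm:id}
Suppose Assumption~\ref{ass:reg} holds, in either the common-scale or the free-scale model. Let
\[
\cT=\bigl\{t\in\RR:\ V+t\{A-p_0(X)\}\indep X\bigr\}.
\]
\begin{enumerate}[label=(\alph*)]
\item $\Theta_I=\{\theta_0-t\sigma_0:t\in\cT\}$.
\item If $p_0(X)$ is not almost surely constant and $\varphi$ has no real zero, then $\Theta_I=\{\theta_0\}$.
\item If the law of $p_0(X)$ has infinite support, then $\Theta_I$ has at most two elements. In this case a nonzero $t$ can belong to $\cT$ only if $V/t$ is uniformly distributed modulo one.
\end{enumerate}
\end{theorem}

The condition on $\varphi$ concerns only the true frailty. Competing specifications need not satisfy it. It holds for normal $V$ and for constant $V$. It also holds when $e^V$ is gamma with shape $k$, since $|\varphi(\omega)|=|\Gamma(k+2\pi i\omega)|/\Gamma(k)$.

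The proof is in Appendix~\ref{app:id}. Its starting point is that an error $t$ in the effect adds $tA$ to the frailty. Modulo $t$ this changes nothing, whatever the selection mechanism. The selection function therefore drops out of the characteristic function at multiples of $1/t$. As $x$ varies, these identities rule out a varying error first in the scale and then in the effect.

\begin{remark}[Sharpness]\label{rem:sharp}
Let $R$ be uniform on $(0,1)$, let $Z$ be normal, and let $R,Z,X$ be independent. For $t\neq0$, take $V=tR+Z$ and $A=1\{R\le p_0(X)\}$. Almost surely, $R+A-p_0(X)$ is the fractional part of $R-p_0(X)$, which is uniform given $X$. Thus $t\in\cT$, and the bound of two in (c) is attained. Some dependence of treatment on $X$ is also necessary: if $(A,V)\indep X$, then $\cT=\RR$.
\end{remark}

\begin{remark}[Scope]
The proof uses only the law of $(\log\Lambda,A,X)$, so the theorem also holds for a continuous outcome $\theta_0(X)A+g_0(X)+\sigma_0(X)V$. It can be applied conditionally on any subset of the covariates. One continuous covariate therefore suffices, and the law of $V$ may depend arbitrarily on the others. If the effect is assumed constant in the common-scale model, Steps 2 and 3 of the proof are unnecessary, and a binary covariate suffices for (b).
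\end{remark}

We next state the conditions for estimation. Let $\bar s_x=s_0(x,\cdot)-p_0(x)$, viewed as an element of $L_2(P_V)$.

\begin{assumption}[Estimation setting]\label{ass:est}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The common-scale model holds, $\Theta_I=\{\theta_0\}$, and $T\ge1$.
\item $X$ has a density on $\cX=[0,1]^d$ that is bounded and bounded away from zero.
\item $b_0\in\cB$, where $\cB$ is a set of continuous maps $\cX\to[-B,B]^2$ that is compact in the supremum norm. Every $(g,\theta)\in\cB$ has $\int g\,dx=0$.
\end{enumerate}
\end{assumption}
The centering of $g$ is a normalization, since a constant can be moved into $V$.

\begin{assumption}[Rank condition]\label{ass:rank}
(a) The map $x\mapsto s_0(x,\cdot)\in L_2(P_V)$ is continuous. (b) $\bar s_x\neq0$ for every $x$. (c) Some two of the functions $\bar s_x$ are linearly independent.
\end{assumption}

\begin{remark}[Logistic selection]
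Let $s_0(x,v)=\operatorname{expit}\{\ell(x)+\gamma v\}$, where $\gamma\ne0$, $\ell$ is continuous and nonconstant, and $V$ has at least three support points. Then $p_0$ is nonconstant and Assumption~\ref{ass:rank} holds. To see (c), take $\ell(x)\neq\ell(x')$. A linear combination of $1$, $s_0(x,v)$ and $s_0(x',v)$ is a rational function of $e^{\gamma v}$ with numerator of degree at most two. Three zeros force it to vanish identically, and its two distinct poles then force all coefficients to vanish. The estimator does not use the logistic form.
\end{remark}

\begin{assumption}[Quality of the nuisance estimators]\label{ass:ml}
Let $\varepsilon(x)^2=\sum_{a,k}\int_0^1\{\hat m_{a,k}(x,q)-m_{a,k}(x,q)\}^2dq$. In each fold, $\sup_x\varepsilon(x)=o_p(1)$ and $\|\varepsilon\|_{P,2}=o_p(n^{-1/4})$.
\end{assumption}
These are the rates that \citet{zhou26} require of their two learners.

\begin{proposition}[Neyman orthogonality]\label{prop:orth}
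Under Assumptions~\ref{ass:reg}--\ref{ass:rank}, $w_0$ is well defined and bounded. For every $\eta$ with $b\in\cB$ and bounded $w$,
\begin{align*}
|\EE\psi(W;\tau_0,\eta)|\le{}& C\|w-w_0\|_{P,2}\bigl(\|b-b_0\|_{P,2}+\|\mu-\mu_0\|\bigr)\\
&+C\sup_x\|w(x)\|\,\|b-b_0\|_{P,2}^2 .
\end{align*}
\end{proposition}

\begin{theorem}[Convergence and asymptotic normality]\label{thm:dml}
Fix a specification satisfying Assumptions~\ref{ass:reg} and~\ref{ass:est}.
\begin{enumerate}[label=(\alph*)]
\item If $\|\varepsilon\|_{P,2}=o_p(1)$, then $\sup_x|\hat\theta(x)-\theta_0(x)|=o_p(1)$.
\item Under Assumption~\ref{ass:rank}, $\|\hat\theta-\theta_0\|_{P,2}\le C(\|\varepsilon\|_{P,2}+n^{-1})$.
\item Under Assumptions~\ref{ass:rank} and~\ref{ass:ml},
\[
\sqrt n(\hat\tau-\tau_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(W_i;\tau_0,\eta_0)+o_p(1)\xrightarrow{d}N(0,\Omega_0),
\]
where $\Omega_0=\EE\psi^2(W;\tau_0,\eta_0)\in(0,\infty)$.
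\end{enumerate}
\end{theorem}

\begin{corollary}[Consistency of the variance estimator]\label{cor:var}
Under the conditions of Theorem~\ref{thm:dml}(c), $\hat\Omega\xrightarrow{p}\Omega_0$, and the coverage of the Wald interval tends to $1-\alpha$.
\end{corollary}

Recovering the frailty law from counts is an ill-posed problem, but by part (b) the effect function does not inherit this difficulty. The last result explains the role of the rank condition. Let $P_0$ be the true law of $W$ and let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{theorem}[Role of the rank condition]\label{thm:lower}
Suppose Assumptions~\ref{ass:reg}, \ref{ass:est} and \ref{ass:rank}(a) hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose all of Assumption~\ref{ass:rank} holds. Consider any common-scale specification with $b\in\cB$, $T\ge1$ and the same law of $X$. Its observed law $P$ and average effect $\tau$ satisfy $|\tau-\tau_0|\le C\,d_H(P,P_0)$.
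\item Suppose $\EE Y^2<\infty$, and either $\bar s_x=0$ on a nonempty open set, or Assumption~\ref{ass:rank}(b) holds and (c) fails. Then there are common-scale specifications satisfying Assumption~\ref{ass:reg}, with laws $P_n$ and average effects $\tau_n$, such that $d_H(P_n,P_0)\le Cn^{-1/2}$ and every estimator $\tilde\tau$ satisfies
\[
\max_{j\in\{0,n\}}P_j^{\otimes n}\bigl(|\tilde\tau-\tau_j|\ge cn^{-1/4}\bigr)\ge\tfrac14 .
\]
\end{enumerate}
\end{theorem}

Part (b) includes the case of no unmeasured confounding, when the analyst does not know that this is so. The theorem does not cover the borderline case in which $\bar s_x$ vanishes on a nonempty set with empty interior.

\section{Conclusion}
Under the conditions of Theorem~\ref{thm:id}(b), a common frailty shape identifies the heterogeneous rate ratio without exchangeability given $X$ and without an instrument. The model allows overdispersion and frailty-dependent follow-up. With a common scale and the conditions of Theorem~\ref{thm:dml}, DML gives root-$n$ Wald inference.

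These results have limitations. First, they rely on $V\indep X$ and on a rate ratio that does not depend on $V$. Both need substantive justification. Follow-up may depend on frailty, but not on the realized events. Second, the Wald interval is valid pointwise. Remark~\ref{rem:sharp} rules out uniformly consistent estimation over the whole model, and Theorem~\ref{thm:lower} suggests low precision under weak confounding. Third, we prove only identification for the free-scale model. We have not studied efficiency, the computation of the minimum distance step, or finite-sample performance.

\appendix
\section*{Appendix}

\section{Proof of identification}\label{app:id}
We use two elementary facts. First, a set of full $P_X$-measure is dense in $\cX$. An almost-everywhere equality or weak inequality between continuous functions on a relatively open subset of $\cX$ therefore holds on all of that subset. The second fact is a uniqueness property.

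\begin{lemma}\label{lem:unique}
Let $\mathcal A$ be the class of functions on $\RR$ that, for some $c>0$, extend continuously to $\{-c\le\operatorname{Im}\omega\le0\}$ and holomorphically to its interior. This class is closed under linear combinations, products, and positive rescaling of the argument. It contains the characteristic function of every variable satisfying Assumption~\ref{ass:reg}(a). A member that vanishes on a nonempty open interval vanishes on $\RR$.
\end{lemma}
\begin{proof}
The closure properties are immediate. If $0\le-2\pi\operatorname{Im}\omega\le c$, then $|e^{2\pi i\omega V}|\le1+e^{cV}$, which gives the extension of $\varphi$. A member that vanishes on an interval extends across it by Schwarz reflection, so the identity theorem applies.
\end{proof}
In particular, such a characteristic function cannot vanish on an interval.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
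\textsc{Step 1. Reduction to two frailties.}
For $0\le z\le T$,
\[
\EE[(1-z/T)^Y\mid A,T,X]=\EE[e^{-z\Lambda}\mid A,T,X].
\]
A Laplace transform on an interval determines the law. Hence the law of $W$ determines that of $(\Lambda,A,T,X)$. This is the classical identifiability of Poisson mixtures \citep{feller43}.

Consider a competing specification with functions $(\tilde\theta,\tilde g,\tilde\sigma)$. On the true probability space, define $\tilde V=\{\log\Lambda-\tilde\theta(X)A-\tilde g(X)\}/\tilde\sigma(X)$. The pair $(\tilde V,X)$ has the same law as under the competing specification. Thus $\tilde V\indep X$, and $\tilde V$ satisfies Assumption~\ref{ass:reg}(a). Moreover,
\[
\tilde V=r(X)V+t(X)A+h(X),\qquad
r=\frac{\sigma_0}{\tilde\sigma},\quad t=\frac{\theta_0-\tilde\theta}{\tilde\sigma},\quad h=\frac{g_0-\tilde g}{\tilde\sigma},
\]
where $r>0$ and $t$ are continuous. Let $\tilde\varphi$ be the characteristic function of $\tilde V$. For almost every $x$ and all $\omega$,
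\begin{equation}\label{eq:cf}
\tilde\varphi(\omega)=e^{2\pi i\omega h(x)}\,\EE\bigl[e^{2\pi i\omega r(x)V}e^{2\pi i\omega t(x)A}\mid X=x\bigr].
\end{equation}

When $\omega t(x)$ is an integer, the factor involving $A$ equals one. On $\{t\ne0\}$, put $\alpha=1/|t|$ and $\beta=r/|t|$. Then
\begin{equation}\label{eq:mod}
|\tilde\varphi(j\alpha(x))|=|\varphi(j\beta(x))|\qquad\text{for all }j\ge1\text{ and all }x\text{ with }t(x)\ne0 .
\end{equation}
Equation~\eqref{eq:cf} also gives $\bigl||\tilde\varphi(\omega)|-|\varphi(r(x)\omega)|\bigr|\le2\pi|\omega t(x)|$ for almost every $x$, and hence for every $x$. Therefore
\begin{equation}\label{eq:zero}
|\tilde\varphi(\omega)|=|\varphi(r(x)\omega)|\qquad\text{for all }\omega\text{ and all }x\text{ with }t(x)=0 .
\end{equation}

\medskip\noindent\textsc{Step 2. The function $r$ is constant.}
This is automatic in the common-scale model. In the free-scale model, the Riemann--Lebesgue lemma gives $\varphi(\omega)\to0$ as $\omega\to\infty$. By an arc we mean the continuous image of a compact interval in $\{t\neq0\}$. If $L\subset(0,\infty)$ is a nondegenerate interval, then $jL$ and $(j+1)L$ overlap for all large $j$, and these intervals cover a half-line.

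We first show that on any arc $E$, the functions $\alpha$ and $\beta$ are both constant or both nonconstant. Suppose only $\beta$ is nonconstant. By \eqref{eq:mod}, $|\varphi|$ is constant on each $j\beta(E)$, and hence on a half-line. That constant must be zero, contradicting Lemma~\ref{lem:unique}. Suppose only $\alpha$ is nonconstant. Then $|\tilde\varphi|$ equals $|\varphi(j\beta)|$ on $j\alpha(E)$. These values agree for large $j$ and tend to zero, so $\tilde\varphi$ vanishes on a half-line. This is again a contradiction.

Now suppose $r=\beta/\alpha$ is nonconstant on some arc. Every compact subinterval of its range is the image of a subarc. We can therefore find arcs $E_1,E_2$, on each of which $r$ is nonconstant, and numbers $r_1<r_2$ with $r\le r_1$ on $E_1$ and $r\ge r_2$ on $E_2$. By the preceding paragraph, $\beta(E_1)$ and $\alpha(E_2)$ are nondegenerate intervals.

Hence there is $\omega_*>0$ with the following property. Every $\omega\ge\omega_*$ equals $j\beta(x)$ for some $j\ge1$ and $x\in E_1$, and $j\alpha(x)=\omega/r(x)\ge\omega_*/r_1$ equals $k\alpha(x')$ for some $k\ge1$ and $x'\in E_2$. Two applications of \eqref{eq:mod} give
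\[
|\varphi(\omega)|=|\varphi(\omega')|,\qquad \omega'=k\beta(x')=\frac{r(x')}{r(x)}\,\omega\ge\frac{r_2}{r_1}\,\omega .
\]
By iteration, the value $|\varphi(\omega)|$ recurs along a sequence tending to infinity. Thus $\varphi=0$ on $[\omega_*,\infty)$, contradicting Lemma~\ref{lem:unique}. So $r$ is constant on every arc.

On $\{t=0\}$, the function $r$ takes at most one value. Indeed, by \eqref{eq:zero}, two values $r_1<r_2$ would give $|\varphi(\omega)|=|\varphi((r_1/r_2)^k\omega)|\to1$ for every $\omega$, contradicting the decay of $\varphi$.

Finally, take any path in $\cX$. The times at which $t\ne0$ form countably many intervals, and $r$ is constant on each. Thus $r$ has countable range along the path, and by continuity it is constant there. Since $\cX$ is path-connected, $r$ is constant.

\medskip\noindent\textsc{Step 3. The function $t$ is constant.}
Rescaling and shifting $\tilde V$ changes $\tilde\sigma$ and $\tilde g$ but not $\tilde\theta$. We may therefore assume $r\equiv1$ and $\EE\tilde V=\EE V$. Taking conditional means gives $h=-tp_0$ almost everywhere, so
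\begin{equation}\label{eq:rot}
\tilde V=V+t(X)\{A-p_0(X)\},\qquad \tilde\theta=\theta_0-t\sigma_0 .
\end{equation}
By \eqref{eq:cf}, for almost every $x$ with $t(x)\ne0$ and every integer $j$,
\begin{equation}\label{eq:phase}
\tilde\varphi\bigl(j/t(x)\bigr)=e^{-2\pi ijp_0(x)}\,\varphi\bigl(j/t(x)\bigr).
\end{equation}

Suppose $t$ is nonconstant. Then the range of $1/t$ on $\{t\ne0\}$ contains an open interval $L$. The cases $j=1,2$ of \eqref{eq:phase} show that
\[
G(\omega)=\tilde\varphi(2\omega)\varphi(\omega)^2-\tilde\varphi(\omega)^2\varphi(2\omega)
\]
vanishes at $1/t(x)$ for almost every such $x$, and hence on $L$. Since $G\in\mathcal A$, it vanishes on $\RR$.

Near zero, the ratio $Q=\tilde\varphi/\varphi$ therefore satisfies $Q(2\omega)=Q(\omega)^2$. Equality of the means gives $Q(\omega)=1+o(|\omega|)$. Hence, for small $\omega$,
\[
Q(\omega)=Q(2^{-k}\omega)^{2^k}\longrightarrow1\qquad(k\to\infty).
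\]
So $\tilde\varphi=\varphi$ near zero, and on $\RR$ by Lemma~\ref{lem:unique}. Now \eqref{eq:phase} with $j=1$ reads
\[
\{1-e^{-2\pi ip_0(x)}\}\,\varphi(1/t(x))=0 .
\]
The first factor is nonzero because $0<p_0(x)<1$. Thus $\varphi$ vanishes on $L$, a contradiction.

Hence $t$ is a constant, and $t\in\cT$ by \eqref{eq:rot}. Conversely, let $t\in\cT$. Then \eqref{eq:rot}, with $\tilde g=g_0+t\sigma_0p_0$ and $\tilde\sigma=\sigma_0$, defines a specification with the same $\Lambda$. It satisfies Assumption~\ref{ass:reg} because $\tilde V-V$ is bounded. If $V$ has a density, so does $\tilde V$: given $X$, its law is a sum of two translated absolutely continuous measures. This proves (a).

\medskip\noindent\textsc{Step 4. The remaining constant.}
Let $t\in\cT$ be nonzero. The left side of \eqref{eq:phase} does not depend on $x$. So $\varphi(j/t)=0$ whenever $e^{-2\pi ijp_0(X)}$ is not almost surely constant. For $j=1$ this is the case as soon as $p_0(X)\in(0,1)$ is nonconstant, which proves (b). If $p_0(X)$ has infinite support, it is the case for every $j\neq0$. All nonconstant Fourier modes of $V/t$ modulo one then vanish, so that variable is uniform.

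It remains to count the elements of $\cT$. Let $\chi_x(\omega)=\EE[Ae^{2\pi i\omega V}\mid X=x]$, and let $\varphi_t$ be the characteristic function of $V+t\{A-p_0(X)\}$. For $t\in\cT$ and almost every $x$,
\[
\varphi_t(\omega)e^{2\pi i\omega tp_0(x)}=\varphi(\omega)+(e^{2\pi i\omega t}-1)\chi_x(\omega).
\]
Suppose $t,t'\in\cT$ are distinct and nonzero. Fix a small $\omega\ne0$ and eliminate $\chi_x(\omega)$ from the two equations. This gives
\[
c_1e^{2\pi i\omega tp}+c_2e^{2\pi i\omega t'p}+c_3=0,\qquad c_1c_2\ne0,
\]
for all $p$ in the support of $p_0(X)$. That support is infinite and compact, so this entire function of $p$ vanishes identically. Exponentials with distinct frequencies are linearly independent, which is a contradiction. This proves (c).
\end{proof}

\section{Proof of Neyman orthogonality}\label{app:orth}
As a function of $g+\theta A$, the integrand in \eqref{eq:M} has first and second derivatives $ye^{-y}$ and $(y^2-y)e^{-y}$, where $y=z\Lambda e^{-g-\theta A}$. Both are bounded. Hence $D(x,b)$ is bounded and Lipschitz in $b$, uniformly in $x$, and
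\begin{equation}\label{eq:taylor}
\bigl\|M(x,b)-\mu_0-D_0(x)\{b-b_0(x)\}\bigr\|\le C|b-b_0(x)|^2 .
\end{equation}

Define the bounded operator $\cK:L_2(P_V)\to\cH$ by $(\cK f)(z)=\EE[f(V)ze^V\exp(-ze^V)]$. Differentiating \eqref{eq:M} gives
\begin{equation}\label{eq:D0}
D_0(x)(h,t)=\cK\{h+t\,s_0(x,\cdot)\}.
\end{equation}
The operator $\cK$ is injective. Indeed, if $\cK f=0$, then the finite signed measure $f(\log y)\,ye^{-\kappa y/2}P_{e^V}(dy)$ has Laplace transform zero on $[0,\kappa/2]$, so it is the zero measure. Put $\nu=\cK1$. This function is positive on $(0,\kappa]$, and $\nu=D_0(x)(1,0)$ for every $x$.

\begin{lemma}\label{lem:gap}
Under Assumptions~\ref{ass:reg}--\ref{ass:rank}, the smallest singular value of $D_0(x)$ is bounded away from zero. Moreover, $\ker J=\RR\nu$, the operator $J+\one\otimes\one$ has a bounded inverse, and $\langle f,Jf\rangle\ge c\operatorname{dist}(f,\RR\nu)^2$ for all $f\in\cH$.
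\end{lemma}
\begin{proof}
By \eqref{eq:D0} and Assumption~\ref{ass:rank}(a),(b), $D_0(x)$ is injective and continuous in $x$. Compactness of $\cX$ gives the first claim. It follows that $\Pi(x)$ is continuous.

We have $\langle f,Jf\rangle=\EE\|\{I-\Pi(X)\}f\|^2$. So $Jf=0$ exactly when $f$ lies in the range of every $D_0(x)$, as $\nu$ does. For such an $f$, write $f=\cK\{h_x+t_xs_0(x,\cdot)\}$. Since $\cK$ is injective, the function in braces does not depend on $x$. Neither does its centered version $t_x\bar s_x$. By Assumption~\ref{ass:rank}(c), the centered version is zero, and so $f\in\RR\nu$.

The operator $\EE[\Pi(X)]$ is positive with trace two, and hence compact. The spectrum of $J$ can therefore accumulate only at one, which gives the last claim. Finally, $J+\one\otimes\one$ is the identity plus a compact operator. It is injective because both summands are positive semidefinite and $\langle\one,\nu\rangle>0$. By the Fredholm alternative, it has a bounded inverse.
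\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orth}]
By Lemma~\ref{lem:gap}, $w_0$ is well defined and bounded. Let $f=(J+\one\otimes\one)^{-1}\EE[u(X)]$. Since $D_0(x)^*u(x)=e_2$, we have $\langle\nu,u(x)\rangle=0$. Taking the inner product of $(J+\one\otimes\one)f=\EE[u(X)]$ with $\nu$ gives $\langle\one,f\rangle=0$. Hence $Jf=\EE[u(X)]$, and
\begin{equation}\label{eq:ident}
\EE[w_0(X)]=0,\qquad D_0(x)^*w_0(x)=e_2 .
\end{equation}

Let $F(x)=D_0(x)\{b(x)-b_0(x)\}-(\mu-\mu_0)$. By \eqref{eq:ident}, $\EE\langle w_0(X),F(X)\rangle=\EE[\theta(X)]-\tau_0$. With \eqref{eq:taylor}, this gives
\[
\EE\psi(W;\tau_0,\eta)=-\EE\langle w(X)-w_0(X),F(X)\rangle+O\Bigl(\sup_x\|w(x)\|\,\|b-b_0\|_{P,2}^2\Bigr).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proof of convergence and asymptotic normality}\label{app:dml}
For $b\in\cB$ and $\mu\in\cH$, let $S(b,\mu)=\|M(X,b(X))-\mu\|_{P,2}$.

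\begin{lemma}[Stability]\label{lem:stab}
Under Assumptions~\ref{ass:reg} and~\ref{ass:est}, for each $\delta>0$, $S$ is bounded away from zero on $\{(b,\mu):\|b-b_0\|_\infty\ge\delta\}$. If Assumption~\ref{ass:rank} also holds, then
\begin{equation}\label{eq:stab}
\|b-b_0\|_{P,2}+\|\mu-\mu_0\|\le C\,S(b,\mu)\qquad\text{for all }b\in\cB,\ \mu\in\cH .
\end{equation}
\end{lemma}
\begin{proof}
\textsc{Step 1. Separation.}
The map $b\mapsto\min_\mu S(b,\mu)$ is continuous on the compact set $\cB$. Suppose it vanishes at $b=(g,\theta)$, and put $\tilde V=\log\Lambda-g(X)-\theta(X)A$. By \eqref{eq:M}, the conditional Laplace transform of $e^{\tilde V}$ on $[0,\kappa]$ does not depend on $X$, so $\tilde V\indep X$. As $\tilde V-V$ is bounded, we obtain a specification satisfying Assumption~\ref{ass:reg} with the same law of $W$.

Thus $\theta\in\Theta_I$, so $\theta=\theta_0$. Taking conditional means shows that $g-g_0$ is constant, and the normalization makes it zero. The map therefore vanishes only at $b_0$. Compactness gives the first claim.

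\medskip\noindent\textsc{Step 2. The linearized problem.}
Let $\Delta=b-b_0$, $f=\mu-\mu_0$, and $S_1=\|D_0(X)\Delta(X)-f\|_{P,2}$. Since $D_0(x)\Delta(x)$ lies in the range of $\Pi(x)$, we have $\langle f,Jf\rangle\le S_1^2$. By Lemma~\ref{lem:gap}, $\|f-a\nu\|\le CS_1$ for some real $a$.

Hence $\|D_0(X)\{\Delta(X)-(a,0)\}\|_{P,2}\le CS_1$, and so $\|\Delta-(a,0)\|_{P,2}\le CS_1$. The first coordinate of $\Delta$ has Lebesgue integral zero, so Assumption~\ref{ass:est}(b) gives $|a|\le CS_1$. We conclude that $\|\Delta\|_{P,2}+\|f\|\le CS_1$.

\medskip\noindent\textsc{Step 3. Conclusion.}
By \eqref{eq:taylor}, $S_1\le S(b,\mu)+C\|\Delta\|_\infty\|\Delta\|_{P,2}$. If $\|\Delta\|_\infty\le\delta$ for a small enough $\delta$, the last term can be absorbed, which gives \eqref{eq:stab}. Otherwise $S(b,\mu)\ge c$ by Step 1, while $\|\Delta\|_{P,2}\le C$ and $\|f\|\le S(b,\mu)+1$. This gives \eqref{eq:stab} again.
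\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dml} and Corollary~\ref{cor:var}]
\textsc{Step 1. The minimum distance estimate.}
Substitute $q=ze^{-g-\theta a}$ in \eqref{eq:plug}. Because $\kappa e^{-g-\theta a}\in[e^{-4B},1]$, we obtain, for all $b\in[-B,B]^2$,
\begin{equation}\label{eq:unif}
\|\hat M(x,b)-M(x,b)\|+\|\hat D(x,b)-D(x,b)\|\le C\varepsilon(x).
\end{equation}
The $L_2$ norms under Lebesgue measure and $P_X$ are equivalent. Comparing the criterion at $(\hat b,\hat\mu)$ and at $(b_0,\mu_0)$, and using \eqref{eq:moment}, gives $S(\hat b,\hat\mu)\le C(\|\varepsilon\|_{P,2}+n^{-1})$. Lemma~\ref{lem:stab} now yields (a) and (b). Under the conditions of (c), it also yields
\[
\|\hat b-b_0\|_\infty=o_p(1),\qquad \|\hat b-b_0\|_{P,2}+\|\hat\mu-\mu_0\|=o_p(n^{-1/4}).
\]

\medskip\noindent\textsc{Step 2. The weights.}
By \eqref{eq:unif},
\[
\|\hat D(x,\hat b(x))-D_0(x)\|\le C\{\varepsilon(x)+|\hat b(x)-b_0(x)|\}.
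\]
This is $o_p(1)$ uniformly in $x$ and $o_p(n^{-1/4})$ in $L_2$. The quantities $u$ and $\Pi$ are Lipschitz functions of $D_0$ when its two singular values lie in a compact subset of $(0,\infty)$. So $\hat u$ and $\hat\Pi$ have the same two rates.

Given the first half of the training data, and with probability tending to one, the averages over the second half are averages of bounded independent elements of Hilbert spaces. For $\hat\Pi$ we use the Hilbert--Schmidt norm. These averages are within $O_p(n^{-1/2})$ of their conditional means. Thus $J$ and $\EE[u(X)]$ are estimated with error $o_p(n^{-1/4})$. Inversion is Lipschitz near the invertible operator $J+\one\otimes\one$, so
\[
\sup_x\|\hat w(x)-w_0(x)\|=o_p(1),\qquad \|\hat w-w_0\|_{P,2}=o_p(n^{-1/4}).
\]

\medskip\noindent\textsc{Step 3. Asymptotic linearity.}
The function $\rho$ takes values in $[0,1]$. Its derivative in $g+\theta A$ is a binomial probability, so $\rho$ is uniformly Lipschitz in $b$. Therefore
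\begin{equation}\label{eq:sup}
\sup_W|\psi(W;\tau_0,\hat\eta)-\psi(W;\tau_0,\eta_0)|=o_p(1).
\end{equation}
Fix a fold and condition on its training data. The fold average of the difference in \eqref{eq:sup} has conditional variance $o_p(n^{-1})$. Its conditional mean is $o_p(n^{-1/2})$ by Proposition~\ref{prop:orth}. Chebyshev's inequality and summation over the folds give the expansion in (c). The variable $\psi(W;\tau_0,\eta_0)$ is bounded and has mean zero, so the central limit theorem applies.

\medskip\noindent\textsc{Step 4. The variance.}
Suppose $\Omega_0=0$. Then $\langle w_0(X),\rho(W;b_0(X))\rangle$ is almost surely a function of $X$. Given $(A,T,X)$, every value of $Y$ has positive probability. So for almost every $x$ there is $q\in(0,1/\kappa]$ such that
\[
\int_0^\kappa w_0(x)(z)\,(1-qz)^y\,dz
\]
is the same for all integers $y\ge0$. This integral tends to zero as $y\to\infty$, so it is always zero. Then $w_0(x)$ is orthogonal to all polynomials, and $w_0(x)=0$. This contradicts \eqref{eq:ident}.

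Finally, \eqref{eq:sup}, consistency of $\hat\tau$, and the law of large numbers give $\hat\Omega\xrightarrow{p}\Omega_0$. The coverage statement follows from Slutsky's lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\textsc{Step 1. Part (a).}
Under $P$, the conditional mean of $\rho(W;b(X))$ given $X$ is a constant $\mu\in\cH$, by \eqref{eq:moment} for that specification. Under $P_0$, it is $M(X,b(X))$. Since $0\le\rho\le1$, the norm of the difference at $X=x$ is at most the total variation distance between the two conditional laws. This in turn is at most their Hellinger distance. Squaring and integrating gives $S(b,\mu)\le d_H(P,P_0)$. Now apply \eqref{eq:stab}.

\medskip\noindent\textsc{Step 2. A path of specifications for part (b).}
In either case there are a continuous function $t$ with $\EE[t(X)]\ne0$ and a function $f$ such that $t(x)\bar s_x=f$ for all $x$. In the first case, take a nonzero function $t\ge0$ supported in the open set, and $f=0$. In the second case, $\bar s_x=a(x)f$ with $a$ continuous and nowhere zero. Then $a$ has constant sign, and we take $t=1/a$.

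Let $\xi=t(X)\{A-p_0(X)\}$ and $L=\|t\|_\infty$. Introduce a variable $\zeta\in\{-L,L\}$ with $\EE[\zeta\mid A,T,X,V]=\xi$. Then $\EE[\zeta\mid X,V]=f(V)$. A law on two given points is determined by its mean, so $(V,\zeta)\indep X$. For $0<\epsilon\le1$, set
\[
V_\epsilon=V+\epsilon\zeta,\qquad\theta_\epsilon=\theta_0-\epsilon t,\qquad g_\epsilon=g_0+\epsilon tp_0 .
\]
This specification satisfies Assumption~\ref{ass:reg}. Its average effect is $\tau_0-\epsilon\EE[t(X)]$, and its rate is $\Lambda e^{\epsilon(\zeta-\xi)}$. Denote its observed law by $Q_\epsilon$.

\medskip\noindent\textsc{Step 3. The distance along the path.}
Condition on $(A,T,X,V)$, and write $\lambda=T\Lambda$ and $R=e^{\epsilon(\zeta-\xi)}-1$. Then $|R|\le C\epsilon$. Since $\zeta-\xi$ is conditionally centered, $|\EE R|\le C\epsilon^2$. Let $R'$ be a conditionally independent copy of $R$. The chi-squared divergence of the mixture of $\mathrm{Poisson}(\lambda(1+R))$ laws from $\mathrm{Poisson}(\lambda)$ is $\EE e^{\lambda RR'}-1$. If $\lambda\epsilon^2\le1$, this is at most
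\[
\lambda(\EE R)^2+C\lambda^2\epsilon^4\le C(\lambda+\lambda^2)\epsilon^4 .
\]
The same bound then holds for the squared Hellinger distance. If $\lambda\epsilon^2>1$, the squared Hellinger distance is at most $2\le2\lambda^2\epsilon^4$. Integrating and then discarding $V$ gives
\[
d_H^2(Q_\epsilon,P_0)\le C\epsilon^4\,\EE[\lambda+\lambda^2]=C\epsilon^4\,\EE Y^2 .
\]

Take $P_n=Q_\epsilon$ with $\epsilon=c_1n^{-1/4}$ and $c_1$ small. The total variation distance between $P_n^{\otimes n}$ and $P_0^{\otimes n}$ is at most $\sqrt n\,d_H(P_n,P_0)\le1/2$. The two error probabilities of any test between them therefore sum to at least $1/2$. Apply this to the test that selects whichever of $\tau_0$ and $\tau_n$ is closer to $\tilde\tau$. The claim follows with $c=c_1|\EE[t(X)]|/2$.
\end{proof}

\end{document}
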